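\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsthm,amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\eps}{\varepsilon}
\allowdisplaybreaks

\begin{document}

\title{Halving the Classification Error Mismatch:\\
Minimax Decision Rules with Constrained Bayes Error}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Yang, Eminyan, Schl\"uter and Ney determined how far the error of the argmax decision rule can exceed the Bayes error, given the Kullback--Leibler divergence of the model and an upper limit on the Bayes error. We ask whether another rule can obtain a better guarantee from the same model, and we find the optimal rule and its exact bound for every number of classes. The rule samples from the sparsemax of the scaled log posteriors. Whenever its guaranteed error is at most one half, its worst-case mismatch is exactly half that of the argmax. The general bound contains the inequalities of Fano and Kovalevsky as boundary cases, and it is also the tight bound for calibrated models. Sparsemax rules remain the only minimax rules when the model is fixed in advance. For R\'enyi divergences, the exact halving persists if and only if the order lies between $1/2$ and $2$.
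\end{abstract}

\section{Introduction \& Related Work}

A speech or pattern recognizer has a trained model in place of the true distribution, and it normally outputs the class that the model finds most probable. The amount by which its error exceeds the Bayes error is the classification error mismatch. Since cross-entropy training reduces the Kullback--Leibler (KL) divergence, one wants to know how large a mismatch a given divergence permits.

Ney gave early bounds of this kind \cite{ney}. The tight bound is due to Nussbaum-Thom et al.\ \cite{nussbaum} and Schl\"uter et al.\ \cite{schlueter}, and the same function governs the excess risk of the logistic loss \cite{bartlett,mao}. Yang et al.\ \cite{yang24} obtained the tight bound when the Bayes error is below a threshold, and later applied it to class priors and sequences \cite{yang25}.

All these results keep the argmax fixed. In the extremal examples of \cite{yang24}, the model prefers the wrong class by an arbitrarily small margin, and the rule follows this preference with certainty. Is the bound a limit of the model, or only of the rule? We answer this by computing the best bound over all decision rules. In the low-error regime that motivates \cite{yang24}, exactly half of the worst-case mismatch is due to the rule.

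Several ingredients have precedents. Randomization is known to gain a factor of two in mistake bounds for prediction with expert advice \cite{vovk,cesa,filmus}, and our constant $2\log(2/(1+\beta))$ is that of Vovk \cite{vovk} and Cesa-Bianchi et al.\ \cite{cesa}. Their algorithms consult a pool of experts that contains the competitor, whereas our rule sees a single model. Van der Hoeven \cite{hoeven} and Sakaue et al.\ \cite{sakaue} use randomized decoding to bound the error by a multiple of the whole surrogate loss, without subtracting the Bayes risks. The sparsemax was introduced by Martins and Astudillo \cite{martins}. Rules of this thresholded form also arise in minimax learning under moment constraints \cite{farnia} and in the link for the surrogate loss of Cao et al.\ \cite{cao}. For calibrated models, the mismatch has been bounded by mutual information in \cite{han,xu,gyorfi}. To our knowledge, the best mismatch bound over all rules has not been determined before, with or without a constraint on the Bayes error.

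Section~\ref{sec:def} defines the rule. Sections~\ref{sec:local} and~\ref{sec:global} derive its local and global bounds and show that no rule does better. Section~\ref{sec:constr} gives the minimax mismatch with constrained Bayes error, and Section~\ref{sec:renyi} treats R\'enyi divergences.

\section{Classification Error Mismatch of General Decision Rules}
\label{sec:def}

Let $pr(c,x)$ be the true distribution and $q(c,x)$ the model. There are $M\ge2$ classes $c\in\mathcal C$, and the observations $x$ range over an arbitrary finite set. Logarithms are natural, and $0\log0=0$. A \emph{decision rule} draws its output from a distribution $r(c|x)$. It may depend on the whole model and on given constants, but not on $pr$. The local errors are
\begin{equation}
E_*(x)=1-\max_c pr(c|x),\qquad E_r(x)=1-\sum_c pr(c|x)\,r(c|x).
\end{equation}
Their averages under $pr(x)$ are $E_*$ and $E_r$, and the mismatch is $\Delta_r=E_r-E_*$. For the argmax rule, with ties broken in a fixed way, we write $E_q$ and $\Delta_q$.

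Let $D(x)=\KL(pr(\cdot|x)\,\|\,q(\cdot|x))$. The chain rule gives
\begin{equation}
D:=\KL(pr\,\|\,q)\ \ge\ \bar D:=\sum_x pr(x)D(x).
\label{eq:chain}
\end{equation}
Our KL bounds hold for both $D$ and $\bar D$. They are tight for both, because the extremal pairs have $q(x)=pr(x)$.

Put $B(u)=\frac12[(1+u)\log(1+u)+(1-u)\log(1-u)]$. The bound of \cite{yang24} states that $E_*\le t$ implies $D\ge h_t(\Delta_q)$, where
\begin{equation}
h_t(\Delta)=\begin{cases}
(\Delta+2t)\,B\big(\frac{\Delta}{\Delta+2t}\big), & \Delta\le 1-2t,\\
B(\Delta), & \text{otherwise.}
\end{cases}
\end{equation}
For $t\ge\frac12$ this is the bound of \cite{nussbaum,schlueter}. No deterministic rule improves on it. To see this for $\Delta\le1-2t$, take
\begin{equation}
pr(c_1,x_1)=1-2t-\Delta,\qquad \{pr(c_1,x_2),\,pr(c_2,x_2)\}=\{t+\Delta,\ t\},
\label{eq:pair}
\end{equation}
and let $q$ replace the last two masses by their mean. Then $E_*=t$ and $D=h_t(\Delta)$. If the mass $t+\Delta$ goes to a class that the rule does not choose, the mismatch is at least $\Delta$. For $\Delta>1-2t$, use $(1-\Delta)/2$ in place of $t$.

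For $\mu>0$, define the \emph{sparsemax rule}
\begin{equation}
r_\mu(c|x)=\frac1\mu\max\Big\{0,\ \log\frac{q(c|x)}{\kappa_x}\Big\},
\label{eq:rule}
\end{equation}
where $\kappa_x>0$ is the unique value for which these numbers sum to one. We write $E_\mu$ and $\Delta_\mu$ for its error and mismatch, and let $r_0$ be the argmax rule. Only classes with $q(c|x)>e^{-\mu}\max_{c'}q(c'|x)$ can be drawn. Thus $r_\mu$ agrees with the argmax unless the model has a close runner-up.

\section{Relationship between Local Errors and KL-Divergence}
\label{sec:local}

For $\beta\in[0,1]$ and $\mu>0$, define
\begin{equation}
z_k=\beta+\frac{1-\beta}{k},\qquad
g_k=\mu\Big(1-\frac1k\Big)+\log z_k,\qquad
K(\beta,\mu)=\max_{1\le k\le M}g_k .
\end{equation}

\begin{theorem}
\label{thm:local}
For all $pr$, $q$ and $x$,
\begin{equation}
D(x)\ \ge\ \mu E_\mu(x)+E_*(x)\log\beta-K(\beta,\mu).
\end{equation}
\end{theorem}

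The proof rests on two lemmas. The first identifies the best rule for a given model posterior. The second shows that the worst model posterior is uniform on a subset of the classes. We fix $x$ and write $p_c$, $q_c$, $r_c$ and $\kappa$ for $pr(c|x)$, $q(c|x)$, $r(c|x)$ and $\kappa_x$.

\begin{lemma}
\label{lem:Z}
Let $\beta\in(0,1]$. For a distribution $r$, put $w_c=q_ce^{-\mu r_c}$ and $Z(r)=\beta\sum_cw_c+(1-\beta)\max_cw_c$. Then
\begin{equation}
\max_p\big[\mu E_r(x)+E_*(x)\log\beta-D(x)\big]=\mu+\log Z(r).
\label{eq:gibbs}
\end{equation}
If $\beta<1$, then $r_\mu$ is the unique minimizer of $Z$.
\end{lemma}

\begin{proof}
Since $\log\beta\le0$, we have $E_*(x)\log\beta=\max_i(1-p_i)\log\beta$. For fixed $i$, apply the Gibbs formula
\[
\max_p\Big[\sum_cp_ca_c-\KL(p\|q)\Big]=\log\sum_cq_ce^{a_c}
\]
with $a_c=\mu(1-r_c)+\mathbf 1[c\ne i]\log\beta$. The result is $\mu+\log(\beta\sum_cw_c+(1-\beta)w_i)$. Maximizing over $i$ gives \eqref{eq:gibbs}.

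For $r^*=r_\mu$, the weights are $w_c^*=\min\{q_c,\kappa\}$, with maximum $\kappa$. If $r\ne r^*$, some class has $r_c<r_c^*$, and there $w_c>\kappa$. Moreover, $e^{-a}\ge1-a$ gives
\[
\sum_cw_c\ge\sum_cw_c^*-\mu\sum_cw_c^*(r_c-r_c^*)\ge\sum_cw_c^*,
\]
because $\sum_cw_c^*r_c\le\kappa=\sum_cw_c^*r_c^*$. Hence $Z(r)>Z(r^*)$.
\end{proof}

\begin{lemma}
\label{lem:K}
For every model posterior, $\mu+\log Z(r_\mu)\le K(\beta,\mu)$.
\end{lemma}

\begin{proof}
Let $r=r_\mu$ and $b=e^{K(\beta,\mu)-\mu}$, so that $z_k\le be^{\mu/k}$ for all $k\le M$. We must show that
\[
Z(r)-b=(1-\beta)\kappa+\sum_c(\beta w_c-bq_c)
\]
is at most zero. If $r_c>0$, the summand equals $\kappa(\beta-be^{\mu r_c})$. If $r_c=0$, it equals $q_c(\beta-b)$ with $q_c\le\kappa$. The latter is at most zero when $b\ge\beta$, and at most $\kappa(\beta-be^{\mu r_c})$ when $b<\beta$.

Let $S$ be the support of $r$ when $b\ge\beta$, and let $S=\mathcal C$ otherwise. In both cases $\sum_{c\in S}r_c=1$. With $k=|S|$, Jensen's inequality yields
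\[
Z(r)-b\le\kappa\Big(1-\beta+k\beta-b\sum_{c\in S}e^{\mu r_c}\Big)\le\kappa k\big(z_k-be^{\mu/k}\big)\le0. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
For $\beta>0$, combine \eqref{eq:gibbs} with Lemma~\ref{lem:K}. For $\beta=0$, take the limit.
\end{proof}

\section{Relationship between Global Errors and KL-Divergence}
\label{sec:global}

\subsection{Tight Bound over All Decision Rules}

Averaging Theorem~\ref{thm:local} over $x$ and using \eqref{eq:chain} gives
\begin{equation}
D\ \ge\ \bar D\ \ge\ \mu E_\mu+E_*\log\beta-K(\beta,\mu).
\label{eq:global}
\end{equation}
We now describe the envelope of these inequalities on the triangle $\mathcal T=\{(\eps,E):0\le\eps\le E\le1-1/M\}$. For $E>0$, determine $k\in\{1,\dots,M-1\}$, $\theta\in[0,1]$ and $\beta\in[0,1]$ from
\begin{equation}
1-E=\frac\theta k+\frac{1-\theta}{k+1},\qquad
1-\eps=\frac{\theta}{1+(k-1)\beta}+\frac{1-\theta}{1+k\beta}.
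\label{eq:param}
\end{equation}
The last expression decreases strictly from $1$ to $1-E$ as $\beta$ runs from $0$ to $1$, so $\beta$ is unique. Define $\Phi(0,0)=0$ and
\begin{equation}
\Phi(\eps,E)=\eps\log\beta-\theta\log z_k-(1-\theta)\log z_{k+1},\qquad
\mu_k(\beta)=k(k+1)\log\frac{z_k}{z_{k+1}} .
\end{equation}
If two values of $k$ are possible, they give the same $\beta$ and $\Phi$. For $E\le\frac12$ we can take $k=1$, and then
\begin{equation}
\beta=\frac{\eps}{2E-\eps},\qquad \Phi(\eps,E)=2E\,B\Big(1-\frac\eps E\Big),\qquad \mu_1(\beta)=2\log\frac2{1+\beta}.
\label{eq:k1}
\end{equation}
The function $\Phi$ is continuous on $\mathcal T$. At $\eps=0$ this follows from $\eps\le M\beta$, and at the origin from \eqref{eq:k1}.

\begin{theorem}
\label{thm:global}
Let $(\eps,E)\in\mathcal T$ with $\eps<E$, and let $\mu=\mu_k(\beta)$, which is positive.
\begin{enumerate}
\item[(a)] Every pair $(pr,q)$ with $E_*\le\eps$ satisfies $D\ge\Phi(\eps,E)+\mu(E_\mu-E)$. In particular, $D\le\Phi(\eps,E)$ then implies $E_\mu\le E$.
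\item[(b)] For every decision rule $r$, there is a pair with $E_*=\eps$, $D=\Phi(\eps,E)$ and $E_r\ge E$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) For any $\mu$, the number $g_j$ is a concave function of $1/j$, and
\begin{equation}
g_{j+1}-g_j=\frac{\mu-\mu_j(\beta)}{j(j+1)}.
\label{eq:diff}
\end{equation}
For $\mu=\mu_k(\beta)$ we get $g_k=g_{k+1}$, and concavity makes this the maximum over $j$. Hence
\[
K(\beta,\mu)=\theta g_k+(1-\theta)g_{k+1}=\mu E+\eps\log\beta-\Phi(\eps,E).
\]
Inserting this into \eqref{eq:global} shows that every pair satisfies
\begin{equation}
D\ \ge\ \Phi(\eps,E)+\mu(E_\mu-E)+(E_*-\eps)\log\beta .
\label{eq:plane}
\end{equation}
The last term is nonnegative when $E_*\le\eps$.

(b) Take two observations $x_k$ and $x_{k+1}$, with probabilities $\theta$ and $1-\theta$ under both $pr$ and $q$. Let $q(\cdot|x_j)$ be uniform on $j$ classes. This fixes the model, and hence $r$. Give one of these $j$ classes the true posterior $1/(jz_j)$, and give each of the other $j-1$ the true posterior $\beta/(jz_j)$. Then $D(x_j)=E_*(x_j)\log\beta-\log z_j$. By \eqref{eq:param}, $E_*=\eps$ and $D=\Phi(\eps,E)$.

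Averaged over the $j$ choices of the favored class, the true posterior is uniform on $j$ classes. Some choice therefore has $E_r(x_j)\ge1-1/j$. Making such a choice at both observations gives $E_r\ge E$.
\end{proof}

The pair in (b) can be built for every $(\eps',E')\in\mathcal T$, and on it each $r_\mu$ with $\mu>0$ has error exactly $E'$. Thus \eqref{eq:plane} gives, for $0<\eps<E$,
\begin{equation}
\Phi(\eps',E')\ \ge\ \Phi(\eps,E)+\mu_k(\beta)(E'-E)+(\eps'-\eps)\log\beta .
\label{eq:support}
\end{equation}
So $\Phi$ has a supporting plane at every interior point and, being continuous, is convex on $\mathcal T$. It is positive for $\eps<E$, where it is the divergence between two distinct distributions.

\subsection{Tuned Rules and Calibrated Models}

The scale $\mu$ in Theorem~\ref{thm:global} depends on the level of divergence against which one wants protection. Some such dependence is unavoidable. A rule that has zero mismatch whenever $q=pr$ must choose a maximizer of $q$, and the examples of \cite{yang24} then apply to it. However, selecting the single number $\mu$ by its error rate attains the bound at all levels at once.

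\begin{corollary}
\label{cor:cal}
(a) Let $D<\infty$ and $E_{\min}=\inf_{\mu\ge0}E_\mu$. Then $E_{\min}\le E_q$ and $D\ge\Phi(E_*,E_{\min})$.

(b) Let $(C,X)\sim pr$, let $T$ be any function of $X$, and let $E_T$ be the Bayes error given $T$. Then
\begin{equation}
I(C;X\,|\,T)\ \ge\ \Phi(E_*,E_T),
\label{eq:info}
\end{equation}
and equality is attained at every point of $\mathcal T$.
\end{corollary}

\begin{proof}
(a) As $\mu\to\infty$, $r_\mu$ becomes uniform on the support of $q(\cdot|x)$, which contains that of $pr(\cdot|x)$. Hence $E_{\min}\le1-1/M$. If $E_{\min}=E_*$, the bound is zero. Otherwise apply Theorem~\ref{thm:global}(a) at $(E_*,E_{\min})$ and use $E_\mu\ge E_{\min}$.

(b) For $q(c,x)=pr(x)\,pr(c|T(x))$ we have $D=I(C;X|T)$. Every $r_\mu$ depends on $x$ only through $T$, and $r_0$ is the Bayes rule given $T$, so $E_{\min}=E_T$. For equality, split $x_j$ in the proof of Theorem~\ref{thm:global}(b) into $j$ equally likely observations, one for each favored class, and let $T=j$.
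\end{proof}

A model is calibrated if $q(c|x)=pr(c|T(x))$ for some $T$. For such models, $D\ge\Phi(E_*,E_q)$ is therefore the tight bound of the argmax rule. In this sense, the sparsemax rule gives every model the guarantee of a calibrated one.

Two edges of $\mathcal T$ are classical. For $E=1-1/M$, \eqref{eq:info} is Fano's inequality for equally likely classes. For $\eps=0$, $\Phi$ interpolates the points $(1-1/k,\log k)$ linearly, which is the bound of Kovalevsky \cite{kovalevsky} and of Feder and Merhav \cite{feder}. In between, \eqref{eq:info} sharpens the bound $2(E_T-E_*)^2$ of \cite{xu,gyorfi}, as well as the binary divergence between $E_*$ and $E_T$ that follows from \cite{han}. For $E_T<\frac12$ and small $\Delta=E_T-E_*$, the latter is about $\Delta^2/(2E_T(1-E_T))$, while $\Phi$ is about $\Delta^2/E_T$.

\section{Minimax Bounds with Constraints on $E_*$}
\label{sec:constr}

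\subsection{Worst Case over All Models}

We now return to the mismatch under the constraint $E_*\le t$, where $t=1$ means no constraint. Define
\begin{equation}
\Phi_t(\delta)=\min\{\Phi(\eps,E):(\eps,E)\in\mathcal T,\ \eps\le t,\ E-\eps\ge\delta\}.
\label{eq:phit}
\end{equation}
Let $u^*\approx0.481$ be the root in $(0,1)$ of $(1-u/3)^6(1+u)=1-u$. Its uniqueness is shown below.

\begin{theorem}
\label{thm:main}
Let $0<t\le1$ and $0<\delta<1-1/M$.
\begin{enumerate}
\item[(a)] Over the pairs with $E_*\le t$ and $D\le\Phi_t(\delta)$, the smallest worst-case mismatch of any decision rule is exactly $\delta$. It is attained by a sparsemax rule: there is a $\mu>0$ such that $E_*\le t$ implies
\begin{equation}
D\ \ge\ \Phi_t(\delta)+\mu(\Delta_\mu-\delta).
\label{eq:main}
\end{equation}
\item[(b)] If $2\delta\le\max\{1-2t,u^*\}$, or if $M=2$, then
\begin{equation}
\Phi_t(\delta)=h_t(2\delta),\qquad\text{and one can take}\quad
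\mu=\begin{cases}2\log\frac{t+2\delta}{t+\delta},&2\delta\le1-2t,\\[2pt]
\log\frac{1+2\delta}{1-2\delta},&\text{otherwise.}\end{cases}
\end{equation}
In all remaining cases with $\delta<\frac12$, we have $\Phi_t(\delta)<h_t(2\delta)$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Theorem~\ref{thm:global}(b), applied at a minimizer in \eqref{eq:phit}, shows that every rule has worst-case mismatch at least $\delta$. It remains to prove \eqref{eq:main}.

The program \eqref{eq:phit} is convex, and $(0,1-1/M)$ satisfies its two constraints strictly. Hence there are Lagrange multipliers $\sigma,\mu\ge0$ with
\[
\Phi(\eps,E)+(\mu+\sigma)\eps-\mu E\ \ge\ \Phi_t(\delta)+\sigma t-\mu\delta\qquad\text{on }\mathcal T .
\]
At the origin this gives $\mu\delta\ge\Phi_t(\delta)>0$, so $\mu>0$. Put $\beta=e^{-\mu-\sigma}$ and evaluate the left side at $\eps=1-1/(kz_k)$ and $E=1-1/k$, for $1\le k\le M$. There $\Phi=\eps\log\beta-\log z_k$, so the left side equals $-g_k$. Thus $-K(\beta,\mu)\ge\Phi_t(\delta)+\sigma t-\mu\delta$. Now \eqref{eq:global} yields
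\[
D\ge\Phi_t(\delta)+\mu(\Delta_\mu-\delta)+\sigma(t-E_*),
\]
which implies \eqref{eq:main}.

(b) Let $\eps=\min\{t,\frac12-\delta\}$ and $E=\eps+\delta$, with $\beta$ as in \eqref{eq:k1}. Then $\Phi_t(\delta)\le\Phi(\eps,E)=h_t(2\delta)$. By the lower bound in (a), equality follows once \eqref{eq:main} is shown with $h_t(2\delta)$ in place of $\Phi_t(\delta)$. Note that $1+\beta\ge2\sqrt\beta$ gives $\mu_1(\beta)\le-\log\beta$.

First let $2\delta\le1-2t$. Then $\eps=t$, and the stated $\mu$ equals $\mu_1(\beta)$. Inequality \eqref{eq:plane} reads
\[
D\ge h_t(2\delta)+\mu(\Delta_\mu-\delta)+(\mu+\log\beta)(E_*-t),
\]
and the last term is nonnegative.

Now let $u=2\delta>1-2t$. Then $\eps<t$, $E=\frac12$ and $\beta=\frac{1-u}{1+u}$, and the stated $\mu$ equals $-\log\beta$. Consider
\[
\psi(u):=\mu_2(\beta)+\log\beta=-6\log\Big(1-\frac u3\Big)-\log\frac{1+u}{1-u}.
\]
We have $\psi(0)=0$ and $\psi(1^-)=-\infty$, and $\psi'(u)$ has the sign of $u(1-3u)$. So $u^*$ is unique, and $\psi(u)\ge0$ exactly when $u\le u^*$.

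If $u\le u^*$ or $M=2$, then \eqref{eq:diff} and concavity give $K(\beta,\mu)=g_2=\mu/2-\log(1+u)=\mu\delta-B(u)$. Hence \eqref{eq:global} becomes $D\ge B(u)+\mu(\Delta_\mu-\delta)$, as required.

If $u>u^*$ and $M\ge3$, consider the point $(\eps+\eta,\frac12+\eta)$ for small $\eta>0$. It is feasible in \eqref{eq:phit} and has $k=2$. By continuity, its parameter $\beta'$ satisfies $\mu_2(\beta')+\log\beta'<0$. The supporting plane \eqref{eq:support} at this point gives
\[
h_t(2\delta)=\Phi(\eps,\tfrac12)\ge\Phi(\eps+\eta,\tfrac12+\eta)-\eta\big(\mu_2(\beta')+\log\beta'\big)>\Phi_t(\delta). \qedhere
\]
\end{proof}

Thus the mismatch is halved on the whole first segment of the bound of \cite{yang24}, by a rule whose scale does not depend on the number of classes. For example, let $E_*\le1\%$ and $D\le h_{0.01}(0.03)\approx0.0096$. The argmax rule can have an error of $4\%$. The rule \eqref{eq:rule} with $\mu=2\log1.6$ has an error of at most $2.5\%$, and no rule can guarantee less.

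\subsection{Worst Case for a Fixed Model}

The optimality of the sparsemax is not confined to the models of Theorem~\ref{thm:global}(b). Fix a finite set of features $x'$, a positive distribution $\nu(x')$ and positive model posteriors $q(c|x')$. Call $pr$ \emph{admissible} if its observations have the form $x=(x',x'')$, where $x'\sim\nu$ and $x''$ ranges over some finite set. The model and the rule read only $x'$, while $x''$ stands for whatever the model ignores. Let
\[
W(r)=\sup\{\Delta_r:\ pr\text{ admissible},\ E_*\le t,\ \bar D\le d\},
\]
and let $r_\infty$ denote uniform guessing.

\begin{theorem}
\label{thm:fixed}
Suppose that some admissible $pr$ has $E_*<t$ and $\bar D<d$. For every rule $r$, there is a $\mu\in(0,\infty]$ such that $r=r_\mu$ or $W(r_\mu)<W(r)$. Consequently $W$ has a minimizer, and every minimizer is a rule $r_\mu$ with one scale $\mu$ for all features.
\end{theorem}

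\begin{proof}
Two admissible distributions can be mixed on disjoint sets of values of $x''$. Hence the attainable triples $(E_*,\bar D,E_r)$ form a convex set. By strict feasibility, there are multipliers $\sigma,\eta\ge0$ with $W(r)=\sigma t+\eta d+G(r)$, where
\[
G(r')=\sup_{pr\text{ admissible}}\big[E_{r'}-(1+\sigma)E_*-\eta\bar D\big].
\]
Every rule $r'$ satisfies $W(r')\le\sigma t+\eta d+G(r')$. It therefore suffices to show that some $r_\mu$ is the unique minimizer of $G$. The supremum in $G$ can be taken separately for each $x'$.

If $\eta>0$, put $\mu=1/\eta$ and $\beta=e^{-\mu(1+\sigma)}<1$. By Lemma~\ref{lem:Z}, $G(r')$ is the $\nu$-average of $1+\eta\log Z(r'(\cdot|x'))$, and its unique minimizer is $r_\mu$. If $\eta=0$, the supremum is attained by point-mass posteriors, and $G(r')=1-\sum_{x'}\nu(x')\min_cr'(c|x')$. Its unique minimizer is $r_\infty$.

Finally, $W$ is Lipschitz on the compact set of rules, so it has a minimizer.
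\end{proof}

\section{Minimax Bounds for R\'enyi Divergence}
\label{sec:renyi}

For the argmax rule, the same distributions are locally extremal for every $f$-divergence \cite{schlueter,yang24}. One might expect the factor two to be equally universal, but it is not. For $\alpha>0$ with $\alpha\ne1$, let
\[
R=\sum_{c,x}pr(c,x)^\alpha q(c,x)^{1-\alpha},\qquad D_\alpha=\frac{\log R}{\alpha-1}.
\]
For $t>0$ and $0<\Delta\le1-2t$, put
\[
m=\Big(\frac{t^\alpha+(t+\Delta)^\alpha}{2}\Big)^{1/\alpha},\qquad N=1-2t-\Delta+2m .
\]

\begin{theorem}
\label{thm:renyi}
Consider the pairs with $E_*\le t$ and $D_\alpha\le\frac{\alpha}{\alpha-1}\log N$.
\begin{enumerate}
\item[(a)] The worst-case mismatch of the argmax rule is $\Delta$, and that of every rule is at least $\Delta/2$.
\item[(b)] If $\frac12\le\alpha\le2$, some rule has worst-case mismatch $\Delta/2$.
\item[(c)] If $\alpha<\frac12$ or $\alpha>2$, and $t/\Delta$ is below a positive constant depending only on $\alpha$, then every rule has worst-case mismatch strictly above $\Delta/2$.
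\end{enumerate}
\end{theorem}

The order $\alpha=1$ is covered by Theorem~\ref{thm:main}. Exact halving thus extends from the Hellinger distance to the $\chi^2$-divergence, and no further in this family.

We prepare the proof with some notation and one lemma. Let $f(u)=u^\alpha/(\alpha(\alpha-1))$ and $J=R/(\alpha(\alpha-1))$, so that $J$ is an increasing function of $D_\alpha$. Let $F(y)=\sup_{u\ge0}(uy-f(u))$. At $y=f'(u)=u^{\alpha-1}/(\alpha-1)$ with $u>0$, we have
\begin{equation}
F(y)=u^\alpha/\alpha,\qquad F'(y)=u,\qquad F''(y)=u^{2-\alpha}.
\label{eq:F}
\end{equation}
For $\alpha>1$, $F$ vanishes on $y\le0$. For $\alpha<1$, we use only $y<0$. For any such function $y(c,x)$, Young's inequality gives
\begin{equation}
J\ \ge\ \sum_{c,x}\big[pr(c,x)\,y(c,x)-q(c,x)\,F(y(c,x))\big].
\label{eq:young}
\end{equation}

The \emph{reference pair} has the true masses \eqref{eq:pair} and the model masses $(1-2t-\Delta)/N$, $m/N$, $m/N$. It satisfies $E_*=t$ and $R=N^\alpha$, so it meets both constraints with equality. Its likelihood ratios are $u_0=Nt/m$, $u_1=N(t+\Delta)/m$ and $u_2=N$. Put
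\[
y_j=f'(u_j),\qquad b=F(y_2)=\tfrac12\big(F(y_0)+F(y_1)\big),\qquad s=y_1-y_0,\qquad \mu=2(y_1-y_2).
\]
Since $F$ is convex and strictly increasing on $[y_0,y_1]$, we have $0<\mu\le s$. For the reference pair, \eqref{eq:young} is an equality at the values $y_j$. The divergence constraint is therefore
\begin{equation}
J\le J_0:=y_2-b+\mu\Delta/2-(s-\mu)t .
\label{eq:J0}
\end{equation}

For $\alpha\ge\frac12$ and $|\xi|\le\mu/2$, define
\[
\Gamma(\xi)=F(y_1+\xi)-F(y_0+\xi),\qquad H(\xi)=\frac{b-F(y_0+\xi)}{\Gamma(\xi)}.
\]
When $\alpha<1$, these arguments of $F$ are negative. Indeed, $(u_1/u_2)^{1-\alpha}\le(u_1/u_2)^\alpha<2$ gives $y_1+\mu/2=2y_1-y_2<0$. The function $\Gamma$ is positive and strictly increasing. Since $y_0+\xi\le y_2\le y_1+\xi$, we have $0\le H\le1$. Also $H(0)=\frac12$ and $H(-\mu/2)=1$.

\begin{lemma}
\label{lem:tangent}
If $\frac12\le\alpha\le2$, there is a constant $\lambda$ with $H(\xi)\ge\frac12-\lambda\xi$ for all $|\xi|\le\mu/2$.
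\end{lemma}

\begin{proof}
Write $U=F'(y_1+\xi)$, $V=F'(y_0+\xi)$ and $\rho=V/U\in[0,1)$.

Let $\alpha<1$. Differentiate the identity $HF(y_1+\xi)+(1-H)F(y_0+\xi)=b$ twice. With $A=HU+(1-H)V$, this gives $H'\Gamma=-A$ and
\[
H''\Gamma=2A\,\frac{U-V}{\Gamma}-\big[HU^{2-\alpha}+(1-H)V^{2-\alpha}\big].
\]
By \eqref{eq:F}, $(U-V)/\Gamma=\alpha U^{1-\alpha}(1-\rho)/(1-\rho^\alpha)\ge\alpha U^{1-\alpha}$. The bracket is at most $U^{1-\alpha}A$. Hence $H''\Gamma\ge(2\alpha-1)U^{1-\alpha}A\ge0$, and $H$ lies above its tangent at $0$.

Let $1<\alpha\le2$, and put $\Sigma(\xi)=F(y_1+\xi)+F(y_0+\xi)$. We claim that the continuous function $\Sigma'/\Gamma$ is non-increasing. Where $V=0$, it equals $\alpha U^{1-\alpha}$, which decreases. Where $V>0$, write $\rho=e^{-\ell}$. Then
\begin{align*}
\Sigma''\Gamma-\Sigma'\Gamma'
&=\frac{U^2}{\alpha}\big[\rho^{2-\alpha}-\rho^\alpha-(\alpha-1)(1-\rho^2)\big]\\
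&=\frac{2\rho U^2}{\alpha}\big[\sinh((\alpha-1)\ell)-(\alpha-1)\sinh\ell\big]\le0,
\end{align*}
because $\sinh$ is convex on $[0,\infty)$ and $\alpha-1\le1$. This proves the claim. With $\lambda=\Sigma'(0)/(2\Gamma(0))$, convexity of $\Sigma$ and the claim give, for either sign of $\xi$,
\[
\Sigma(\xi)-\Sigma(0)\le\xi\,\Sigma'(\xi)\le2\lambda\xi\,\Gamma(\xi).
\]
The lemma follows from $H(\xi)=\frac12-(\Sigma(\xi)-\Sigma(0))/(2\Gamma(\xi))$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:renyi}]
(a) The reference pair has two versions, according to which class receives the mass $t+\Delta$. Their average mismatch is at least $\Delta/2$ for every rule, and for the argmax rule one of them has mismatch $\Delta$.

For the upper bound, consider the observations at which the Bayes class and the argmax class differ. There, set $y=y_1$ on the Bayes class and $y=y_0$ on the argmax class. Set $y=y_2$ everywhere else. The argmax class has at least the model mass of the Bayes class, so $\sum qF(y)\le b$. Let $P$ be the true mass of the set where $y=y_0$. Then $P\le E_*\le t$, and the set where $y=y_1$ has true mass $P+\Delta_q$. By \eqref{eq:young},
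\[
J\ge y_2-b+\mu\Delta_q/2-(s-\mu)P\ge J_0+\mu(\Delta_q-\Delta)/2 .
\]
With \eqref{eq:J0}, this gives $\Delta_q\le\Delta$.

(b) Fix $x$ and write $\xi_c=\mu(\frac12-r_c)$. Choose $\kappa>0$ and a distribution $r$ such that
\begin{equation}
q_c\,\Gamma(\xi_c)\le\kappa\quad\text{for all }c,\qquad\text{with equality if }r_c>0 .
\label{eq:water}
\end{equation}
To see that this is possible, let $\kappa$ run from $\Gamma(-\mu/2)\max_cq_c$ to $\Gamma(\mu/2)\max_cq_c$, and take each $r_c\in[0,1]$ as small as the inequality allows. The sum $\sum_cr_c$ moves continuously from at least $1$ to $0$.

Let $i$ be the Bayes class. Set $y(i,x)=y_1+\xi_i$ and $y(c,x)=y_0+\xi_c$ for $c\ne i$. By \eqref{eq:water} and $H\ge0$,
\[
\sum_cq_cF(y(c,x))-b=q_i\Gamma(\xi_i)-\sum_cq_c\Gamma(\xi_c)H(\xi_c)\le\kappa\Big(1-\sum_{c:\,r_c>0}H(\xi_c)\Big).
\]
Let $k$ be the size of the support of $r$. If $k=1$, the last sum is $H(-\mu/2)=1$. Lemma~\ref{lem:tangent} at $\xi=-\mu/2$ shows that $\lambda\mu\le1$. So if $k\ge2$, the sum is at least $k/2-\lambda\mu(k/2-1)\ge1$. In both cases $\sum_cq_cF(y(c,x))\le b$.

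Since $y(c,x)=y_2+\mu(1-r_c)-s\,\mathbf 1[c\ne i]$, inequality \eqref{eq:young} gives
\[
J\ge y_2-b+\mu E_r-sE_*\ge J_0+\mu(\Delta_r-\Delta/2).
\]
Hence $\Delta_r\le\Delta/2$.

(c) Put $w=\Delta+2t$ and $\tau=t/w$. Then $N=1-w+wR_0^{1/\alpha}$, where $R_0=2^{\alpha-1}((1-\tau)^\alpha+\tau^\alpha)$. For a positive probability vector $(v_1,v_2)$, consider the auxiliary pair
\[
pr'(c_1,x_1)=\tfrac12,\quad pr'(c_2,x_1)=\tau,\quad pr'(c_2,x_2)=\tfrac12-\tau,\qquad q'(c_i,x_j)=v_iv_j .
\]
Its Bayes error is $\tau$, its two classes are equally likely, and its value of $R$ is
\[
R'=2^{-\alpha}v_1^{2-2\alpha}+(\tfrac12-\tau)^\alpha v_2^{2-2\alpha}+\tau^\alpha(v_1v_2)^{1-\alpha}.
\]
We claim that for small $\tau$, some $v$ gives $(\alpha-1)(R'-R_0)<0$. Our choices of $v$ follow the minimizing product distributions of Lapidoth and Pfister \cite{lapidoth}.

If $\alpha<\frac12$, then $R'\to2^{-\alpha}$ as $v_1\to1$, while $R_0\to2^{\alpha-1}<2^{-\alpha}$ as $\tau\to0$. If $\alpha>2$, let $\gamma=\alpha/(2\alpha-1)\in(0,1)$ and take $v$ proportional to $(2^{-\gamma},(\frac12-\tau)^\gamma)$. Expanding the two masses around their mean $(1-\tau)/2$ and using $\tau^\alpha=o(\tau^2)$ gives
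\[
R'=\big(2^{-\gamma}+(\tfrac12-\tau)^\gamma\big)^{2\alpha-1}+O(\tau^\alpha)=R_0-2^{\alpha-2}\alpha(1-\gamma)\tau^2+o(\tau^2).
\]
This proves the claim. By continuity, the strict inequality survives when $v$ is made rational and $\tau$ is replaced in $pr'$ by a slightly smaller $\tau'$.

Choose $n$ such that $nv_1$ and $nv_2$ are integers, and split $x_j$ into $nv_j$ equal copies. Now $q'(c_i,x)=v_i/n$ at all $n$ observations. Permuting the observations in $pr'$ therefore changes neither $R'$ nor the Bayes error.

Add one new observation with a single possible class. With $N'=1-w+w(R')^{1/\alpha}$, give it the true mass $1-w$ and the model mass $(1-w)/N'$. On the other observations, let $pr=w\,pr'$ and $q=w(R')^{1/\alpha}q'/N'$. This pair has $E_*=w\tau'<t$ and $R=(N')^\alpha$, so by the claim it satisfies the divergence constraint.

Averaged over all permutations, both classes have true mass $w/(2n)$ at each of the $n$ observations. The model, and hence the rule, is the same for all permutations. Some permutation therefore gives $E_r\ge w/2$, and then $\Delta_r\ge w/2-w\tau'>\Delta/2$.
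\end{proof}

\section{Conclusion}

The known tight bounds between KL-divergence and classification error mismatch are optimal among deterministic rules, but not among all rules. We determined the bound over all rules, for every number of classes and every positive limit on the Bayes error. It is attained by sampling from a sparsemax of the log posteriors, and in the low-error regime it halves the worst-case mismatch. The same function is the tight bound for calibrated models and for the loss caused by discarding features. Among R\'enyi divergences, the exact factor two holds throughout that regime precisely for the orders from $1/2$ to $2$. These are worst-case guarantees: when the model is exact or calibrated, randomization cannot improve on the argmax.

\end{document}
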